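\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\vin}{\mathit{in}}
\newcommand{\vout}{\mathit{out}}

\begin{document}

\title{How Large Is an Any-start-time Plan?\\
Superlinear Bounds for Rule Tables and Plan Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent{\bf Background:}
In safe interval path planning (SIPP) on a graph with $n$ states and $M$ edges, the optimal arrival time is a function of the start time with only $O(M)$ breakpoints. This count leaves out the plans attached to the pieces of the function. Listing those plans can take $\Theta(Mn)$ space.

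\noindent{\bf Objectives:}
We ask whether the linear bound extends to the plans themselves. We study rule tables, which map a state and a time interval to a move, and plan libraries, in which plans may share arbitrary subplans.

\noindent{\bf Methods:}
Our lower bounds use sums of triangle waves to obtain many long, edge-disjoint optimal routes from few safe intervals. Our upper bounds count, at every time scale, the places where optimal plans can part.

\noindent{\bf Results:}
The linear bound extends to neither representation. On acyclic graphs, and up to logarithmic factors, the worst-case size of the smallest memoryless rule table is $Mn^{3/5}$ for all $M\ge n$, and that of the smallest plan library is $Mn^{1/2}$ for all $M\ge n^{3/2}$. Libraries, and even tables with unlimited memory, can require size $M^{4/3-o(1)}$. The lower bounds are unconditional, use one origin and one goal, and hold for every fixed approximation ratio.

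\noindent{\bf Conclusions:}
A linear-size arrival time function does not imply a linear-size universal plan. For memoryless tables on acyclic graphs, the correct exponent of the input size is $8/5$.
\end{abstract}

\section{Introduction}

A train that does not know how late it will leave can prepare by planning for every departure time at once. Thomas, Shimony, Ruml, Karpas, Shperberg, and Coles~\cite{thomas} call this \emph{any-start-time planning}. They work in the SIPP model~\cite{sipp}, where states and actions are available during known intervals of time. For a graph with $n$ states and $M$ edges, they prove that the optimal arrival time is a piecewise linear function of the start time with $O(M)$ breakpoints. On this basis they present the setting as an exception to the rule that universal plans~\cite{schoppers} are impractically large~\cite{ginsberg}, because here the universal plan has linear size.

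An agent needs to know where to go as well as when it will arrive. In the compound arrival time function (cATF) of Thomas et al., every piece points to a plan, and a plan can have $n-1$ edges. The breakpoint bound therefore gives only $O(Mn)$ space for the whole structure. One might hope to remove the factor $n$. There are only $O(M)$ changes in the world, so the plans could be expected to have much in common.

In this paper we determine how much of that factor can be removed, for two ways of exploiting what plans have in common. A \emph{rule table} is a universal plan in the classical sense: it tells the agent where to move given its state and the current time. It may also let the agent remember one of $\mu$ \emph{modes}, and it is \emph{memoryless} if $\mu=1$. A \emph{plan library} builds plans from named subplans, each of which is stored once. Table~\ref{tab:results} lists our results. The main one is the second row, where the bounds meet at the exponent $3/5$. To our knowledge, nothing between $\Omega(M)$ and $O(Mn)$ was previously known for either representation on acyclic graphs.

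\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|lll}
Representation & Graphs & Upper bound & Lower bound & Lower bound needs\\ \hline
Memoryless table & all & $O(Mn)$ & $\Omega(Mn)$ & $M\ge n$\\
Memoryless table & acyclic & $O(Mn^{3/5})$ & $\Omega(Mn^{3/5}/\log^{6/5}n)$ & $M\ge n$\\
Table, $\mu$ modes & acyclic & $O(Mn^{3/5})$ & $\Omega(Mn^{3/5}/(\mu\log^{6/5}n))$ & $M\ge n\ge\mu^3$\\
Table, any modes & acyclic & $O(M^{8/5})$ & $\Omega(M^{4/3}/\log^{5/3}M)$ & \\
Library & acyclic & $O(Mn^{1/2})$ & $\Omega(Mn^{1/2}/\log^{2}n)$ & $M\ge n^{3/2}$
\end{tabular}
\caption{Worst-case size of the smallest representation of an any-start-time plan.}
\label{tab:results}
\end{table}

These results are consistent with the breakpoint theorem of Thomas et al. They show that it cannot be strengthened to cover the plans in either representation. They are not bounds on arbitrary data structures, since the input itself is a linear-size description from which any plan can be recomputed by search.

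\subsection{Running Example: A Reversible Corridor}\label{sec:corridor}

Suppose that a robot must cross a building through a two-way corridor $c_1,\dots,c_L$. Time is divided into $K$ long slots. In odd slots the robot may enter at $c_1$ and leave at $c_L$, and in even slots it may enter at $c_L$ and leave at $c_1$. This problem has $O(L)$ states and $O(K+L)$ edges.

Each slot has its own entry edge, so search nodes with parent pointers store a separate copy of the corridor for every slot. A memoryless table does no better, because the correct move at every cell alternates from slot to slot. Both take space $\Omega(KL)$.

This example is easy to compress. A library can name the two traversals of the corridor, and a table with two modes can remember the direction of travel. Either brings the size down to $O(K+L)$. The difficulty for memoryless tables also depends on visiting the same cells in opposite orders, which an acyclic graph does not allow. We will construct acyclic instances that resist both kinds of compression.

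We first define the problem and the two representations. We then build a network of zigzag routes and derive the lower bounds from it. After that we prove the upper bounds, and we close with related work and open questions.

\section{Background}

\subsection{Problem Statement: Any-start-time Planning}

We use the compiled form of a SIPP problem from Thomas et al.~\cite{thomas}, in which the safe intervals of states have been folded into the edges. A \textbf{SIPP graph} is a directed multigraph with $n$ states, $M$ edges, an origin $s$, and a goal $g\ne s$. An edge $e$ has:
\begin{description}
\item[{$[\alpha_e,\beta_e)$}] a nonempty window of permitted departure times, and
\item[$\Delta_e>0$] a duration.
\end{description}
An action with several safe intervals counts as several edges. The agent may wait for a window to open, so an agent at the tail of $e$ at time $\tau$ can reach its head at time
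\[
A[e](\tau)=\begin{cases}\max(\tau,\alpha_e)+\Delta_e & \tau<\beta_e\\ \infty & \text{otherwise.}\end{cases}
\]
(The fourth parameter $\zeta$ of \cite{thomas} has no effect on an agent that is already at the tail.) A \textbf{plan} is a sequence of consecutive edges, and its arrival time is obtained by composing these functions.

For a start time $t\ge0$, let $a_v(t)$ be the earliest arrival time at $v$, and let $A(t)=a_g(t)$. We call $t$ \textbf{feasible} if $A(t)<\infty$. Loops never help, so each $a_v$ is a minimum over finitely many plans. It is therefore non-decreasing and has finitely many linear pieces. For $\rho\ge1$, an execution that starts at $t$ is \textbf{$\rho$-approximate} if it reaches $g$ by time $t+\rho\,(A(t)-t)$.

\subsection{Representing the Plans}

\begin{definition}[Rule table]
A \textbf{rule table} with $\mu$ modes is a set of rules $\langle v,c,J\rangle\mapsto\langle v',c'\rangle$, where $v,v'$ are states, $c,c'\in\{1,\dots,\mu\}$ are modes, and $J$ is an interval of time. Rules with the same $v$ and $c$ have disjoint intervals. The agent starts at $s$ in mode $1$. If it reaches $v\neq g$ in mode $c$ at a time in $J$, it takes the edge from $v$ to $v'$ that arrives earliest, and it enters mode $c'$. The \textbf{size} of a table is its number of rules.
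\end{definition}

\begin{definition}[Plan library]
A \textbf{plan library} is a list of symbols, each defined as a nonempty sequence of edges and earlier symbols. Every symbol thus expands to a sequence of edges. The \textbf{size} of a library is the total length of its definitions.
\end{definition}

A table is $\rho$-approximate if its execution is $\rho$-approximate for every feasible start time. A library is $\rho$-approximate if, for every feasible start time, some symbol expands to a $\rho$-approximate plan. In both cases, \textbf{optimal} means $\rho=1$.

Note that a table needs rules only for situations that it actually reaches from $s$. The search nodes used in \cite{thomas} form a library of a special kind, where each symbol is its parent followed by one edge.

\section{Constructing Many Disjoint Optimal Routes}

In this section we build the network behind our acyclic lower bounds. We first show that it is enough to describe a sequence of ordinary shortest path problems.

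\subsection{Compiling Schedules into SIPP Graphs}

\begin{definition}[Schedule]
A \textbf{schedule} is a simple directed graph with vertices $s$ and $g$, together with a sequence of \textbf{slots} $1,\dots,K$. The edges of the graph are called \textbf{roads}. Each road has a positive integer duration and a set of disjoint intervals of slots, called its \textbf{runs}, during which it is open. A road whose only run is $\{1,\dots,K\}$ is \textbf{permanent}. In each slot $i$, the open roads must contain a unique shortest path $P_i$ from $s$ to $g$.
\end{definition}

\begin{lemma}\label{lem:compile}
For every schedule and every $\rho\ge1$, there is a SIPP graph with one state for each vertex, one edge for each run, one further state, and $K$ further edges, with the following property. There are feasible start times $t_1<\dots<t_K$ such that every $\rho$-approximate execution from $t_i$ follows $P_i$, uses the edges of the runs containing $i$, and finishes before $t_{i+1}$ if $i<K$. The SIPP graph is acyclic if the schedule is.
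\end{lemma}
\begin{proof}
Let $\delta_i$ be the duration of $P_i$. Choose an integer $T>\rho(1+\max_i\delta_i)$, and put $t_i=2iT$. A run $\{i,\dots,j\}$ becomes an edge with window $[t_i,t_j+T)$ and the duration of its road. We add a new goal $g'$ and, for each $i$, an edge from $g$ to $g'$ with duration $1$ and window $[t_i,t_i+\delta_i+1)$.

Starting at $t_i$, the agent can follow $P_i$ and reach $g'$ in time $\delta_i+1$. A $\rho$-approximate execution therefore finishes before $t_i+T$. The only edges available to it are those of the runs containing $i$ and the $i$th edge into $g'$. Hence it reaches $g$ in time less than $\delta_i+1$. Durations are integers and $P_i$ is the unique shortest path, so it follows $P_i$.
\end{proof}

In these graphs every state is always safe, and parallel edges have equal durations and separated windows. They are thus SIPP problems in the original sense of \cite{thomas} as well.

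Fix a $\rho$-approximate table for such a graph. A \textbf{visit} to $v$ is a passage through $v$ by the execution from one of the times $t_i$. Visits occur in the order of their slots. The intervals of the rules for one state and mode are disjoint, so a rule that has been superseded cannot apply again. This gives us a way to count rules.

\begin{observation}\label{obs:fresh}
Consider the visits to a state $v$ in a mode $c$. If two consecutive such visits continue to different states, then the second uses a rule that no earlier visit has used.
\end{observation}

\subsection{The Zigzag Network}

Let $q=2^m$ with $m\ge1$, and put $w=2qm$ and $R=q^2m$. The network has layers $j=0,\dots,q$, and each layer has heights $0,\dots,w-1$.

For $0\le\ell<m$, define the triangle wave
\[
\omega_\ell(j)=2^\ell\cdot\operatorname{dist}\bigl(j,\,2^{m-\ell+1}\mathbb Z\bigr).
\]
It takes values in $[0,q]$ and changes by $\pm2^\ell$ from each layer to the next. It turns around only at multiples of $2^{m-\ell}$. For integers $0\le b<q$ and $0\le y<qm$, write $b=\sum_\ell b_\ell2^\ell$ in binary. The \textbf{zigzag} $(b,y)$ is the sequence of heights
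\[
y_j=y+\sum_{\ell=0}^{m-1}b_\ell\,\omega_\ell(j),\qquad j=0,\dots,q.
\]
There are $R$ zigzags, and all of them stay below height $w$. The slopes $\sigma_j(b)=y_{j+1}-y_j$ do not depend on $y$. We put $\sigma_q(b)=0$ and define the \textbf{bend} at layer $j$ as
\[
\kappa_j(b)=2\bigl(\sigma_j(b)-\sigma_{j-1}(b)\bigr),\qquad j=1,\dots,q.
\]
Note that $|\kappa_j(b)|<4q$. Let $\nu(j)$ be the largest $\nu$ such that $2^\nu$ divides $j$. The next lemma says that zigzags differ everywhere, while most of their bends rarely change.

\begin{lemma}\label{lem:waves}
(a) For every $j<q$, the pair $(y_j,y_{j+1})$ determines the zigzag.
(b) For $1\le j\le q$, the bend $\kappa_j(b)$ depends only on the $\nu(j)$ most significant bits of $b$.
\end{lemma}
\begin{proof}
We have $\sigma_j(b)=\sum_\ell\pm b_\ell2^\ell$, with signs that depend only on $j$ and $\ell$. If $\ell$ is the lowest bit in which $b$ and $b'$ differ, then $\sigma_j(b)-\sigma_j(b')$ is an odd multiple of $2^\ell$, so it is nonzero. Thus $y_{j+1}-y_j$ determines $b$, and then $y_j$ determines $y$.

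For $j<q$, the bit $b_\ell$ contributes to $\kappa_j(b)$ only if $\omega_\ell$ turns at $j$, which requires $\ell\ge m-\nu(j)$. For $j=q$ we have $\nu(j)=m$, so there is nothing to prove.
\end{proof}

The schedule has one slot for each zigzag, in lexicographic order of $(b,y)$. The $\nu(j)$ most significant bits of $b$ divide the slots into $2^{\nu(j)}$ intervals, which we call the \textbf{blocks} of layer $j$. The bend $\kappa_j$ is constant on each block. For every height $z$ there are vertices $\vout(j,z)$ for $j\ge0$ and $\vin(j,z)$ for $j\ge1$. They are connected as follows.
\begin{description}
\item[Start roads.] For each $y<qm$, a road of duration $1$ leads from $s$ to $\vout(0,y)$. It is open only in the slots $(b,y)$, each of which is one run.
\item[Step roads.] For each zigzag and each $j<q$, a permanent road of duration $1+(y_{j+1}-y_j)^2$ leads from $\vout(j,y_j)$ to $\vin(j+1,y_{j+1})$.
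\item[Gates.] For each $j\ge1$, each height $z$, and each block of layer $j$, there is a gate vertex $x$. A \emph{gate road} of duration $4qw+\kappa_jz>0$ leads from $\vin(j,z)$ to $x$ and is open only in that block. A permanent road of duration $1$ leads from $x$ to $\vout(j,z)$.
\item[Final roads.] A permanent road of duration $1$ leads from each $\vout(q,z)$ to $g$.
\end{description}

\begin{lemma}\label{lem:zigzag}
The zigzag network is an acyclic schedule with the following properties.
\begin{enumerate}
\item[(a)] In slot $(b,y)$, the unique shortest path follows the zigzag $(b,y)$.
\item[(b)] There are $R$ step roads between any two consecutive layers, and each is used in exactly one slot.
\item[(c)] There are $O(q^2m^2)$ vertices and $O(q^2m^2)$ permanent roads other than step roads. The slots and the runs of start and gate roads together number at most $5q^2m^2$.
\end{enumerate}
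\end{lemma}
\begin{proof}
In slot $(b,y)$, exactly one gate road is open at each $\vin(j,z)$. A path from $s$ to $g$ is therefore determined by its heights $z_0=y,z_1,\dots,z_q$. Up to a constant, its duration is the left side of the identity
\[
\sum_{j=0}^{q-1}(z_{j+1}-z_j)^2+\sum_{j=1}^{q}\kappa_jz_j
=\sum_{j=0}^{q-1}(z_{j+1}-z_j-\sigma_j)^2-\sum_{j=0}^{q-1}\sigma_j^2-2\sigma_0y,
\]
which follows by expanding the squares. The last two terms are the same for all paths. The first sum on the right vanishes for the zigzag $(b,y)$ and is positive for every other path. This proves (a), and (b) then follows from Lemma~\ref{lem:waves}(a).

For $\nu<m$, there are $q/2^{\nu+1}$ layers with $\nu(j)=\nu$. The number of gates is therefore
\[
w\sum_{j=1}^q2^{\nu(j)}=w\Bigl(\frac{mq}{2}+q\Bigr)\le3q^2m^2 .
\]
There are also $R$ slots and $R$ runs of start roads, which gives (c).
\end{proof}

\subsection{Worked Example: Four Steps}

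For $q=4$, the two waves are $(0,1,2,3,4)$ and $(0,2,4,2,0)$. They give the following zigzags from height $0$.
\[
\begin{array}{c|c|c|c}
b & \text{heights} & \text{slopes} & \text{bends }\kappa_1,\dots,\kappa_4\\ \hline
0 & 0,0,0,0,0 & 0,\ 0,\ 0,\ 0 & 0,\ 0,\ 0,\ 0\\
1 & 0,1,2,3,4 & 1,\ 1,\ 1,\ 1 & 0,\ 0,\ 0,\ {-2}\\
2 & 0,2,4,2,0 & 2,\ 2,\ {-2},\ {-2} & 0,\ {-8},\ 0,\ 4\\
3 & 0,3,6,5,4 & 3,\ 3,\ {-1},\ {-1} & 0,\ {-8},\ 0,\ 2
\end{array}
\]
The four slopes are different at every step. Yet the gates of layers $1$ and $3$ never change, and those of layer $2$ change once. In general, each slot uses $q$ step roads of its own, at an average price of $O(\log q)$ runs of start and gate roads.

\section{Lower Bounds on the Size of Any-start-time Plans}

To amortize the cost of the permanent roads, we repeat a schedule for $h$ \textbf{rounds}. Every run of a start or gate road is copied into each round, while each permanent road keeps a single run. Throughout this section, the hidden constants and the meaning of ``sufficiently large'' are absolute. In particular, they do not depend on $\rho$ or $\mu$.

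\subsection{The Size of Plan Libraries}

We use a standard fact about grammars~\cite{charikar}.

\begin{observation}\label{obs:pairs}
The number of distinct pairs of consecutive edges in the expansions of a library is at most its size.
\end{observation}
\begin{proof}
Given such a pair, take the first symbol whose expansion contains it. The pair straddles the boundary between two adjacent entries of that symbol's definition, and each boundary accounts for only one pair.
\end{proof}

\begin{theorem}\label{thm:liblower}
For every $\rho\ge1$, every sufficiently large $n$, and every $M\ge n^{3/2}$, there is an acyclic SIPP graph with at most $n$ states and $M$ edges on which every $\rho$-approximate library has size $\Omega(M\sqrt n/\log^2n)$.
\end{theorem}
\begin{proof}
Repeat the zigzag network for $h\ge q$ rounds and apply Lemma~\ref{lem:compile}. There are $qR=q^3m$ step roads. So, for an absolute constant $C\ge1$, the graph has at most $Cq^2m^2$ states and $Chq^2m^2$ edges.

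For each of the $hR$ slots, the library contains the plan forced by Lemma~\ref{lem:compile}. That plan contains $q$ pairs consisting of a step edge followed by a gate edge. The step edge identifies the layer and the zigzag, and the window of the gate edge identifies the round. All $hqR$ pairs are therefore distinct, and the library has size at least $hq^3m$.

Let $q$ be the largest power of two with $Cq^2m^2\le n$, and let $h=\lfloor M/n\rfloor$. Then $h\ge\lfloor\sqrt n\rfloor\ge q$, and there are at most $M$ edges. Since $q^2m^2=\Theta(n)$, we have $hq^3m=\Theta(Mq/m)=\Theta(M\sqrt n/\log^2n)$.
\end{proof}

This proof distinguishes the windows of a road, as the definition of a plan in \cite{thomas} does. A library could instead record only roads, leaving the agent to take each as early as possible. Giving each round its own gates defeats this idea, and it defeats tables with unlimited memory too.

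\begin{theorem}\label{thm:unlimited}
For every $\rho\ge1$ and every sufficiently large $M$, there is an acyclic SIPP graph with at most $M$ edges on which each of the following has size $\Omega(M^{4/3}/\log^{5/3}M)$:
\begin{enumerate}
\item[(a)] every $\rho$-approximate library, even one that records only roads;
\item[(b)] every $\rho$-approximate table, with any number of modes.
\end{enumerate}
\end{theorem}
\begin{proof}
Repeat the zigzag network for $q$ rounds, using new gate vertices in each round, and apply Lemma~\ref{lem:compile}. The graph has $O(q^3m^2)$ edges, so we can choose $q$ with $q^3m^2=\Theta(M)$. It suffices to prove a bound of $\Omega(q^2R)=\Omega(q^4m)$. The gate road itself now identifies the round, so (a) follows from Observation~\ref{obs:pairs} as before.

For (b), fix a vertex $v=\vout(j,z)$ with $1\le j<q$, and suppose that it has $V$ visits. Put two visits in the same class if they occur in the same round and reach $v$ in the same mode. Let $p$ be the number of classes.

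Visits in different classes come from different gates or arrive in different modes. The gates leading into $v$ therefore have at least $p$ rules. Visits in the same class leave by different step roads, by Lemma~\ref{lem:zigzag}(b). By Observation~\ref{obs:fresh}, each visit other than the first of its class uses a new rule at $v$, so $v$ has at least $V-p$ rules. Together, $v$ and its gates have at least $V$ rules. Summing over $v$ gives at least $(q-1)qR$ rules.
\end{proof}

\subsection{The Size of Rule Tables}

When memory is limited, a table must pay whenever routes cross, even if it has seen those routes before. We exploit this by stretching the step roads of several zigzag networks so that they cross one another many times.

Let $F=2\mu$, assume $R\ge2F$, and put $L=\lfloor R/(2F)\rfloor\ge R/(4F)$. Take $F$ copies of the zigzag network, numbered $f=0,\dots,F-1$, that share only $s$ and $g$. A round now consists of the $R$ slots of copy $0$, then those of copy $1$, and so on. During the slots of one copy, the start and gate roads of all other copies are closed. Let $\Lambda$ be an integer greater than the duration of every shortest path in Lemma~\ref{lem:zigzag}(a).

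For each pair of consecutive layers, we replace the step roads of all copies by one shared \textbf{yard}. The yard has vertices $(x,z)$ for $0\le x\le L$ and $0\le z<2R$. Number the replaced step roads of each copy $r=0,\dots,R-1$. We add the following permanent roads.
\begin{description}
\item[Yard roads.] For $0\le d<F$, a road of duration $1+\Lambda d^2$ leads from $(x,z)$ to $(x+1,z+d)$, whenever both vertices exist.
\item[Entries and exits.] Suppose that step road $r$ of copy $f$ led from $u$ to $u'$ and had duration $\delta_r$. An entry of duration $\delta_r+2\Lambda fr$ leads from $u$ to $(0,r)$. An exit of duration $1+2\Lambda f(R-r)$ leads from $(L,r+fL)$ to $u'$.
\end{description}
The \textbf{track} of step road $r$ of copy $f$ consists of its entry, the line of vertices $(x,r+fx)$, and its exit. The resulting graph is acyclic. We first check that the yards create no shortcuts.

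\begin{lemma}\label{lem:yard}
In slot $(b,y)$ of copy $f$, the unique shortest path follows the zigzag $(b,y)$ of copy $f$, with every step road replaced by its track.
\end{lemma}
\begin{proof}
Every path starts in copy $f$. An exit of another copy leads to a vertex whose gate roads are all closed. Hence a path to $g$ crosses each of the $q$ yards from an entry $r$ of copy $f$ to an exit $r'$ of copy $f$. Its increments $d_1,\dots,d_L$ in that yard satisfy $\sum_xd_x=r'-r+fL$, so
\[
\sum_x(d_x-f)^2=\sum_xd_x^2-2f(r'-r)-f^2L .
\]
The duration of the crossing, including the entry and the exit, is therefore
\[
\delta_r+\Lambda\sum_x(d_x-f)^2+C_f,\qquad\text{where } C_f=L+1+2\Lambda fR+\Lambda f^2L .
\]
If some increment in some yard differs from $f$, the whole path has duration at least $\Lambda+qC_f$. Otherwise it stays on tracks, and its duration is $qC_f$ plus that of the corresponding path in the zigzag network. The claim follows from Lemma~\ref{lem:zigzag}(a) and the choice of $\Lambda$.
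\end{proof}

We can now prove our main lower bound.

\begin{theorem}\label{thm:tablelower}
For every $\rho\ge1$, every sufficiently large $n$, every $M\ge n$, and every positive integer $\mu\le n^{1/3}$, there is an acyclic SIPP graph with at most $n$ states and $M$ edges on which every $\rho$-approximate table with $\mu$ modes has size
\[
\Omega\!\left(\frac{M\,n^{3/5}}{\mu\log^{6/5}n}\right).
\]
\end{theorem}
\begin{proof}
Repeat the schedule with yards for $h$ rounds and apply Lemma~\ref{lem:compile}.

We first count rules. Call a yard vertex $(x,z)$ \emph{busy} if $x<L$ and $R/2\le z<R$. There are $qLR/2\ge qR^2/(8F)$ busy vertices. For a busy vertex and any copy $f$, we have $fx<R/2$, so $r=z-fx$ lies in $[0,R)$. The vertex is thus on exactly one track of each copy. By Lemmas~\ref{lem:zigzag}(b) and~\ref{lem:yard}, it is visited exactly $F$ times per round, and these visits continue to the $F$ different vertices $(x+1,z+f)$.

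In each round, at least $F-\mu=\mu$ of these visits are preceded by another visit of that round in the same mode. Each of them uses a new rule, by Observation~\ref{obs:fresh}. The number of rules is therefore at least
\begin{equation}\label{eq:rules}
h\mu\cdot\frac{qR^2}{8F}=\frac{hq^5m^2}{16}.
\end{equation}

We next count states and edges. The yards have $O(qLRF)=O(qR^2)$ vertices and roads. There are $2FqR\le qR^2$ entries and exits. The copies contribute another $O(Fq^2m^2)=O(R^2m)$ vertices and permanent roads. So, for an absolute constant $C\ge3$, there are at most $Cq^5m^2$ states and at most $Cq^5m^2$ permanent roads. By Lemma~\ref{lem:zigzag}(c), each round adds at most $5Fq^2m^2$ edges.

Let $q$ be the largest power of two with $2Cq^5m^2\le n$. Then $q=\Theta((n/\log^2n)^{1/5})$, and $R\ge4n^{1/3}\ge2F$ for large $n$, as the construction requires. Let $h=\lfloor M/(10Fq^2m^2)\rfloor$. We have $h\ge1$, because $10Fq^2m^2\le5R^2m\le5q^5m^2\le M$. The graph has at most $n$ states and at most $n/2+M/2\le M$ edges. Finally, \eqref{eq:rules} is $\Omega(Mq^3/\mu)$, which is the stated bound.
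\end{proof}

\section{Upper Bounds on the Size of Any-start-time Plans}

We now show that the exponents in Theorem~\ref{thm:liblower}, and in Theorem~\ref{thm:tablelower} for $\mu=1$, cannot be raised on acyclic graphs. The plans forced by our constructions never wait, but optimal plans in general do. We therefore begin by reducing an arbitrary SIPP graph to a sequence of ordinary shortest paths.

\subsection{Compiling SIPP Graphs into Histories}

Number the edges $e_1,\dots,e_M$ and ignore their windows. The \textbf{canonical} path from $u$ to $v$ in a subgraph is the path of least total duration, with ties broken by the least sum of $2^i$ over its edges $e_i$. It is unique. Every subpath of a canonical path is canonical, and a canonical path remains canonical in any smaller subgraph that contains it.

\begin{definition}[History]
A \textbf{history} is a sequence of operations on an initially empty set of edges. Each operation inserts an edge, deletes an edge, or \textbf{reports} a path that is canonical in the current edge set. Reported paths may have any endpoints. A \textbf{switch} at $v$ is a pair of reports that leave $v$ by different edges, such that no report between them leaves $v$.
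\end{definition}

\begin{lemma}\label{lem:history}
Every SIPP graph with $M$ edges has a history of length $O(M)$ with the following properties.
\begin{enumerate}
\item[(a)] If the history has $X$ switches, then there is an optimal memoryless table of size $X+O(M)$.
\item[(b)] If a library of size $Y$ has a symbol for every reported path, then there is an optimal library of size $Y+O(M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Dividing the start times.}
At start time $t$, call an edge $e$ from $u$ to $v$ \emph{early} if $a_u(t)<\alpha_e$, \emph{free} if $\alpha_e\le a_u(t)<\beta_e$, and \emph{late} otherwise. We have
\begin{equation}\label{eq:edge}
a_v(t)\le\alpha_e+\Delta_e\ \text{ if $e$ is early},\qquad a_v(t)\le a_u(t)+\Delta_e\ \text{ if $e$ is free}.
\end{equation}
Call an early or free edge \emph{tight} if equality holds. Every reachable state other than $s$ has a tight incoming edge, and $a_v(t)$ strictly increases along tight edges. So every feasible $t$ has a tight path from $s$ to $g$, and every tight path is simple.

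As $t$ grows, the status of an edge moves only in the order early, free, late. The feasible start times thus fall into at most $2M+1$ intervals on which no status changes. Fix one such interval, and let $d(v)$ be the distance from $v$ to $g$ along free edges. On this interval,
\[
A(t)=\min\bigl(t+d(s),\,\gamma\bigr),\qquad\text{where }\gamma=\min_{e\text{ early}}\bigl(\alpha_e+\Delta_e+d(\mathrm{head}(e))\bigr).
\]
Here ``$\le$'' follows from \eqref{eq:edge}, and ``$\ge$'' follows by cutting a tight path at its last early edge, if it has one. We split the interval into a \emph{rising} piece, where $t+d(s)\le\gamma$, and a \emph{flat} piece, where $A(t)=\gamma$. Let $I_1<\dots<I_K$ be all the nonempty pieces. Then $K\le4M+2$.

\emph{Choosing the plans.}
For each $k$ we choose a path $Q_k$ from $s$ to $g$ that is tight throughout a nonempty final part $J_k$ of $I_k$. On a rising piece, a shortest free path is tight everywhere, so we take $J_k=I_k$. On a flat piece, each of the finitely many paths is tight on a finite union of intervals. These sets cover $I_k$, so one of them contains a final part of $I_k$. In both cases,
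\begin{equation}\label{eq:final}
\text{every $t\in I_k$ has some $t^*\in J_k$ with $t^*\ge t$ and $A(t^*)=A(t)$.}
\end{equation}
We replace each maximal free subpath of $Q_k$ by the canonical free path with the same endpoints. The replacement is no longer, so by \eqref{eq:edge} it is still tight.

Next we truncate these paths, in increasing order of $k$. An early edge of $Q_k$ is \emph{old} if it occurs as an early edge of some $\hat Q_{k'}$ with $k'<k$, and \emph{new} otherwise. Let $\hat Q_k$ be the prefix of $Q_k$ that ends with its first old edge, or all of $Q_k$ if it has none. Suppose that $\hat Q_k$ ends with an old edge $e$ whose head is $v\ne g$. Then $e$ was new in some $\hat Q_{k'}$ with $k'<k$. That path continues from $v$, and
\begin{equation}\label{eq:merge}
a_v(t)=\alpha_e+\Delta_e=a_v(t')\qquad\text{for all }t\in J_k,\ t'\in J_{k'} .
\end{equation}

Each edge is new at most once, so the truncated paths contain at most $M+K$ occurrences of early edges. They therefore have $O(M)$ maximal free subpaths, which we call \emph{legs}. For $k=1,\dots,K$, the history updates its edge set to the free edges of $I_k$ and then reports the legs of $\hat Q_k$. Each edge is inserted and deleted at most once, so the history has length $O(M)$.

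\emph{Building the table.}
Say that $k$ \emph{covers} $(v,\tau)$ if $\hat Q_k$ leaves $v$ and $\tau\le a_v(t)$ for some $t\in J_k$. In state $v$ at time $\tau$, the table moves to the successor of $v$ on $\hat Q_k$, where $k$ is the least index that covers $(v,\tau)$.

For fixed $v$, this index is non-decreasing in $\tau$. So $v$ needs at most one rule more than the number of changes in the sequence of edges by which $\hat Q_1,\hat Q_2,\dots$ leave $v$. Deleting one occurrence of an early edge from such a sequence removes at most two changes. Once all are deleted, the remaining changes are the switches at $v$. At most $M$ states have outgoing edges, so the table has at most $X+2(M+K)+M$ rules.

We claim that if $\hat Q_k$ leaves $v$, $t\in J_k$, and $\tau\le a_v(t)$, then an agent in $v$ at time $\tau$ reaches $g$ by time $A(t)$. We use induction on $k$ and, for fixed $k$, backward induction along $\hat Q_k$. If some $k'<k$ covers $(v,\tau)$, then by induction the agent arrives by $A(t')\le A(t)$ for some $t'\in J_{k'}$. Otherwise, let $e$ be the edge of $\hat Q_k$ from $v$ to its successor $v'$. The agent reaches $v'$ by time
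\[
A[e](\tau)\le A[e](a_v(t))=a_{v'}(t).
\]
If $v'=g$, we are done. If $\hat Q_k$ continues from $v'$, the inner induction applies. In the remaining case $e$ is old, and the outer induction applies by \eqref{eq:merge}. This proves the claim. Taking $v=s$ and using \eqref{eq:final} shows that the table is optimal.

\emph{Building the library.}
View each $\hat Q_k$ as a sequence of items, namely its legs and early edges. We process $k$ in increasing order and the items from last to first. Each item gets a symbol, defined as the item followed by the symbol of the next item, if there is one. An old edge instead reuses the symbol that it received when it was new. This adds $O(M)$ to the size. The induction above, without its first case, shows that the symbol of the first item of $\hat Q_k$ expands to a plan that is optimal throughout $I_k$.
\end{proof}

Lemma~\ref{lem:history} does not require acyclicity, so it also settles the case of our running example.

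\begin{corollary}\label{cor:cyclic}
For sufficiently large $n$ and $M\ge n$, the worst-case size of the smallest optimal memoryless table, over all SIPP graphs with at most $n$ states and $M$ edges, is $\Theta(Mn)$.
\end{corollary}
\begin{proof}
Each report ends at most $n$ switches, which gives the upper bound. For the lower bound, apply Lemma~\ref{lem:compile} to the corridor of Section~\ref{sec:corridor}, with unit durations, $L=\lfloor n/4\rfloor$, and $K=\lfloor M/6\rfloor$. There are at most $2L+3K\le M$ edges, and every corridor cell needs $K$ rules by Observation~\ref{obs:fresh}.
\end{proof}

\subsection{Constraining the Number of Switches}

From now on the graph is acyclic, and we fix a topological order. Let $B$ be a \textbf{batch} of at most $D$ consecutive operations of a history. Its \textbf{terminals} are the endpoints of the edges inserted or deleted in $B$ and of the paths reported in $B$. There are at most $2D$ terminals, which we rank in topological order. Cutting each reported path at all the terminals on it yields the \textbf{segments} of $B$.

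An edge that is inserted or deleted in $B$ can only form a segment on its own. Every other segment is called \textbf{stable}, because it lies in the graph $H_B$ of edges that are present throughout $B$. A stable segment is canonical in $H_B$. It is therefore determined by its endpoints, and so is each of its subpaths.

\begin{lemma}\label{lem:segments}
The batch $B$ has at most $4D^{3/2}$ distinct stable segments.
\end{lemma}
\begin{proof}
At most $2D\sqrt D$ pairs of terminals have ranks that differ by at most $\sqrt D$. Ranks increase along a path, so each of the at most $D$ reported paths has at most $2D/\sqrt D$ segments whose endpoints are further apart in rank.
\end{proof}

A \textbf{fork} of $B$ is a vertex that two paths reported in $B$ leave by different edges.

\begin{lemma}\label{lem:forks}
The batch $B$ has at most $6D^{5/2}$ forks.
\end{lemma}
\begin{proof}
At most $2D$ forks are terminals. Any other fork $v$ is interior to two stable segments $U$ and $U'$ that leave it by different edges. These segments share no vertex after $v$, since their subpaths from $v$ to such a vertex would be two different canonical paths of $H_B$. So $v$ is their last common vertex, and the pair determines $v$.

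Name the segments so that $U'$ begins no later than $U$ in the topological order. Then $U'$ begins at or before the first vertex of $U$ and ends strictly after it. Each reported path has at most one segment with this property. There are thus at most $D$ choices of $U'$ for each $U$, and at most $4D^{5/2}$ pairs by Lemma~\ref{lem:segments}.
\end{proof}

This bounds the switches between reports that are close together in the history. Switches between distant reports are rare at every vertex. Balancing the two cases gives the exponent.

\begin{lemma}\label{lem:switches}
A history of length $N$ on an acyclic graph with $n$ vertices has $O(Nn^{3/5})$ switches.
\end{lemma}
\begin{proof}
For each power of two $D\le N$, let $X_D$ count the switches whose reports are at positions $i<j$ with $D\le j-i<2D$. The intervals $[i,j)$ of the switches at one vertex are disjoint, so
\[
X_D\le nN/D .
\]
For a second bound, consider the batches formed by the positions in $(2Dr,\,2Dr+4D]$, for integers $0\le r<N/(2D)$. There are at most $N/D$ of them. Assign each switch counted by $X_D$ to the batch with $2Dr<i\le2Dr+2D$. This batch also contains $j$, so the vertex of the switch is one of its forks. Each batch receives at most two switches per vertex. By Lemma~\ref{lem:forks},
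\[
X_D\le\frac ND\cdot2\cdot6(4D)^{5/2}=384\,ND^{3/2}.
\]
We use the second bound for $D\le n^{2/5}$ and the first for larger $D$. Both sums are geometric, and both are $O(Nn^{3/5})$.
\end{proof}

Combining this with Lemma~\ref{lem:history}(a), we obtain:

\begin{theorem}\label{thm:tableupper}
Every acyclic SIPP graph with $n$ states and $M$ edges has an optimal memoryless table of size $O(Mn^{3/5})$.
\end{theorem}

\begin{corollary}
The worst-case size of the smallest optimal memoryless table, over acyclic SIPP graphs with at most $M$ edges, is $O(M^{8/5})$ and $\Omega(M^{8/5}/\log^{6/5}M)$.
\end{corollary}
\begin{proof}
At most $2M$ states are incident to an edge, so Theorem~\ref{thm:tableupper} gives the upper bound. The lower bound is Theorem~\ref{thm:tablelower} with $n=M$ and $\mu=1$.
\end{proof}

\subsection{Constraining the Number of Subplans}

A library does not pay for crossings, so its size is governed by the segments and not by the forks.

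\begin{theorem}\label{thm:libupper}
Every acyclic SIPP graph with $n$ states and $M$ edges has an optimal library of size $O(M\sqrt n)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:history}(b), it suffices to define the paths reported by a history of length $N$ in total size $O(N\sqrt n)$. After discarding unused vertices, we may assume $n\le2N$. Let $D^*$ be the least power of two that is at least $n$. For $D=D^*,D^*/2,\dots,1$, divide the history into consecutive batches of length $D$, the last possibly shorter. We define symbols for the stable segments of every batch, longer batches first. The other segments are single edges and need no symbols. A batch consisting of one report has the entire reported path as its only segment, so this is enough.

Fix a batch $B$ at scale $D$. If $D<D^*$, call the terminals of the enclosing batch at scale $2D$ \emph{markers}. If $D=D^*$, let every vertex be a marker. In either case there are at most $4D$ markers, and they include the terminals of $B$. A \emph{link} is the part of a path reported in $B$ between two consecutive markers on it. Every link is a single edge or already has a symbol. Rank the markers topologically, and let the \emph{span} of a path between two markers be the difference of their ranks.

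Call a subpath of a stable segment of $B$ \emph{short} if it joins two markers and has span at most $\sqrt D$. Short subpaths are determined by their endpoints, so there are at most $4D^{3/2}$ of them. Each is a link, or a link followed by a short subpath of smaller span. Defining them in order of span costs at most $8D^{3/2}$.

Now take a stable segment of span $\lambda$. Repeatedly remove its longest short prefix, if it has one, together with the next link, until the remainder is empty or short. Each repetition reduces the span by more than $\sqrt D$. The segment is thus a sequence of at most $2\lambda/\sqrt D+1$ edges and existing symbols. The spans along one reported path sum to at most $4D$, so the spans of all distinct stable segments sum to at most $4D^2$. By Lemma~\ref{lem:segments}, their definitions cost at most $8D^{3/2}+4D^{3/2}$.

Each batch therefore costs at most $20D^{3/2}$. Summing over the scales gives
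\[
\sum_D\lceil N/D\rceil\cdot20D^{3/2}=O\bigl(N\sqrt n+n^{3/2}\bigr)=O(N\sqrt n).\qedhere
\]
\end{proof}

\section{Discussion}

\subsection{Consequences for Any-start-time Planning}

Some uses of a cATF need only arrival times, for instance estimating what a delay would cost. For these, the linear bound of Thomas et al.\ accounts for all the space required. Others retrieve a route, as in recovery from railway delays~\cite{hanou}. For these, neither sharing subplans nor adding memory to a table achieves linear size in the worst case, and accepting longer trips does not help.

The choice of representation still matters. Take the instances of Theorem~\ref{thm:tablelower} with $n=M$ and $\mu=M^{o(1)}$. Every optimal table with $\mu$ modes has size $M^{8/5-o(1)}$ or more, while Theorem~\ref{thm:libupper} provides an optimal library of size $O(M^{3/2})$.

Lemma~\ref{lem:switches} also has a reading outside planning. Suppose that each vertex of a changing acyclic network stores a next hop, and rewrites it only when a requested canonical shortest path leaves that vertex differently. Then the amortized number of rewrites per edge update or request is $O(n^{3/5})$. The schedule with yards, taken with $\mu=1$, shows that this is tight up to a factor $O(\log^{6/5}n)$.

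\subsection{Related Work}

The linear bound on breakpoints in \cite{thomas} adapts results of Dehne, Omran, and Sack~\cite{dehne} and of Foschini, Hershberger, and Suri~\cite{foschini} on time-dependent shortest paths. Aubian et al.~\cite{aubian} give conditional lower bounds on the time needed to find fastest paths in interval temporal graphs. They assign separate time slots to separate shortest path questions, as our Lemma~\ref{lem:compile} does. Bil\`o et al.~\cite{bilo} show that a subgraph preserving single-source temporal distances can need $\Omega(n^2)$ edges. A bound on the size of a subgraph, unlike ours, can never exceed the size of the input.

Our techniques are closest to those used for distance preservers. Counting the points where consistently chosen shortest paths branch is due to Coppersmith and Elkin~\cite{coppersmith}. They also construct edge-disjoint unique shortest paths from straight lines in a grid. With about $q^2$ vertices and $q^2$ paths, their paths have about $q^{2/3}$ edges. The zigzag network reaches $q$ edges per path by changing gates as time passes. Layered graphs with squared step costs were used for hopset lower bounds by Bodwin and Hoppenworth~\cite{bodwin}, and our waves are the summands of Takagi's function~\cite{takagi}, rescaled to equal height. Making each pair of consecutive edges identify a path is an idea found in the work of Hesse~\cite{hesse} and of Abboud and Bodwin~\cite{abboud}. Recursively halving a sequence of updates and reducing each part to the vertices that it touches is a standard method for offline dynamic problems, used for example by Eppstein~\cite{eppstein}.

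\section{Conclusion}

We have shown that the linear size of the optimal arrival time function does not carry over to rule tables or plan libraries. On acyclic graphs, and up to logarithmic factors, the worst-case cost per input edge is $n^{3/5}$ for memoryless tables when $M\ge n$, and $n^{1/2}$ for libraries when $M\ge n^{3/2}$.

Several questions remain. As a function of $M$ alone, the exponent on acyclic graphs lies between $4/3$ and $3/2$ for libraries, and between $4/3$ and $8/5$ for tables with unlimited memory. We have not determined either exponent on graphs with cycles. Finally, our lower bounds do not cover hybrid representations, such as libraries whose symbols expand differently depending on the time.

\end{document}
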